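\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pmax}{P_{\mathrm{max}}}
\newcommand{\pavg}{P_{\mathrm{avg}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of the Randomized and Secure Identification Capacities of the Poisson Channel under Peak and Average Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered molecular communication can be modeled as identification over the discrete-time Poisson channel (DTPC). Labidi, Gholamian, Zhao, Deppe and Boche gave two capacity formulas for this channel under peak and average power constraints. The randomized identification capacity equals the transmission capacity. In the presence of a Poisson eavesdropper with its own dark current, the secure identification capacity has the same value if the secrecy capacity is positive, and is zero otherwise. We prove both formulas directly from the definitions, for all nonnegative dark currents. The converse compares codes with codes: an identification code with $N$ messages forces the existence of a transmission code with $\Omega(\log N/(n\log n))$ messages and the same blocklength $n$, whose error exceeds the sum of the two identification errors by any fixed margin. This argument is deterministic and involves neither channel resolvability nor any information measure. Secrecy comes from an explicit suffix whose length does not depend on $n$, so no wiretap coding theorem is needed. A short supplement, which uses Shannon's coding theorem, gives the strong converse.
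\end{abstract}

\section{Introduction}

In molecular communication (MC), information is carried by the intensity at which molecules are released, and the receiver counts the molecules that arrive. The discrete-time Poisson channel (DTPC) is the basic memoryless model of such a link. Often the receiver only has to find out whether one particular event has occurred. This is the identification problem of Ahlswede and Dueck \cite{AD1,AD2}, in which a randomized encoder supports doubly exponentially many messages. For finite alphabets, Ahlswede and Zhang \cite{AZ} found that protection against an eavesdropper costs no identification rate as long as the secrecy capacity is positive.

Labidi et al.\ \cite[Theorems 5 and 14]{LGZDB} gave the corresponding results for randomized identification (RI) over the DTPC and secure randomized identification (SRI) over the discrete-time Poisson wiretap channel (DTPWC), under peak and average power constraints. They verify an information-spectrum condition by means of the Kuhn--Tucker conditions, the finite support of the optimal input, and a second-moment estimate that needs a positive dark current. The passage to identification is then taken from Han's theory \cite{HanBook,HanCost}, which rests on channel resolvability. For SRI they append a wiretap code of length $\lceil\sqrt n\rceil$ to a transmission code.

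The hard part of an identification theorem is the converse. Han and Verd\'u \cite{HV}, Ahlswede \cite{Ahl} and Hayashi \cite{Hay} prove it by replacing each encoder with a small random sample of inputs and counting the samples; see the survey \cite{Survey}. Continuous inputs are treated in \cite{HanCost,Bur}. The simplest converse known to us, and the closest to ours, is that of Watanabe \cite{Wat}. He combines a soft covering lemma for a truncated channel with hypothesis testing bounds and a minimax theorem, and concludes that the identification and transmission capacities of general finite-alphabet channels agree. To use his bound for the DTPC, one has to quantize the input and still relate a tail probability of log-likelihood ratios to the capacity.

In this paper, we bound the size of an RI code directly by the size of a transmission code. Neither capacity has to be evaluated in order to see that the two are equal. Soft covering, information densities, the minimax theorem and the optimal input all drop out. Three short arguments take their place.
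\begin{itemize}
\item We choose a codebook that maximizes the total mass of the upper envelope of its output distributions, minus a price per codeword. Since deleting a codeword does not help, it is a good transmission code. Since adding one does not help, the envelope covers a fixed part of every output distribution.
\item With the envelope as a weight, a greedy procedure describes each decoding set by a list of inputs, at most a constant times as long as the codebook. Different messages receive different lists.
\item For a given error level, secure identification needs only a fixed number of secret bits. Each of them is sent as a repeated parity.
\end{itemize}

These tools have earlier sources. The mass of the envelope is the set function studied by Barman and Fawzi \cite{BF}, who used its increments to compare greedy codes with the meta-converse. Truncating the channel at one reference measure, common to all messages, is the idea of \cite{Wat}. The greedy procedure is the energy argument behind the perceptron bound \cite{Nov} and the weak regularity lemma \cite{FK}. Weighted Euclidean norms also appear in Singh's converse for quantum channels \cite{Singh}. The direct part is the coloring construction of \cite{AD2,AZ}, with a constant number of colors. Parity combined with repetition is the polarization method of Sahai and Vadhan \cite{SV}, which was linked to secret-key agreement in \cite{HR} and extended to triangular discrimination, the quantity we use, in \cite{BDRV}. Our contribution is the proof assembled from these tools, above all the direct comparison of code sizes in Proposition~\ref{prop:compare}, whose argument we have not seen elsewhere.

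\textit{Outline:} Section~\ref{sec:model} contains the definitions and the theorems. Section~\ref{sec:secrecy} shows how to send one bit in secret. Sections~\ref{sec:RI} and~\ref{sec:SRI} prove the RI and SRI formulas, and Section~\ref{sec:conclusion} closes with some remarks.

\section{System Models and Main Results}\label{sec:model}

Logarithms are to the base $2$. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, $\TV(P,P')=\sup_{\cD}|P(\cD)-P'(\cD)|$ for the total variation distance, and $t^+=\max\{t,0\}$. A capacity is taken to be $0$ if no positive rate is achievable.

\subsection{The DTPC}

Fix a dark current $\lambda_B\ge0$ and finite constants $\pmax,\pavg>0$. The DTPC has output alphabet $\cY=\{0,1,2,\dots\}$ and transition law
\[
W(y|x)=e^{-(x+\lambda_B)}\frac{(x+\lambda_B)^y}{y!},\qquad x\ge 0,
\]
where $0^0=1$. For sequences $x,y$ of length $n$, put $W_x(y)=\prod_{t=1}^nW(y_t|x_t)$. An input distribution $Q$ induces the output distribution $QW^n=\int W_x\,Q(dx)$. The sequences that meet the peak and average power constraints form the set
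\[
\cA_n=\Big\{x\in[0,\pmax]^n:\ \sum_{t=1}^n x_t\le n\pavg\Big\}.
\]

\begin{definition}
An $(n,M,\lambda)$ transmission code consists of codewords $c_1,\dots,c_M\in\cA_n$ and disjoint sets $\cB_1,\dots,\cB_M\subset\cY^n$ with $W_{c_j}(\cB_j)\ge1-\lambda$ for all $j$. Let $M(n,\lambda)$ be the supremum of the sizes of such codes. The transmission capacity $C=C(W,\pmax,\pavg)$ is the supremum of all $R$ such that, for every $\lambda\in(0,1)$, we have $M(n,\lambda)\ge2^{nR}$ for all large $n$.
\end{definition}

Randomized encoders would give the same $M(n,\lambda)$, since each can be replaced by a single input that does at least as well as the average.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ RI code, where $\lambda_1+\lambda_2<1$, consists of distributions $Q_1,\dots,Q_N$ on $\cA_n$ and sets $\cD_1,\dots,\cD_N\subset\cY^n$ with
\begin{equation}\label{eq:ID}
Q_iW^n(\cD_i)\ge1-\lambda_1,\qquad Q_iW^n(\cD_{i'})\le\lambda_2\qquad\text{for all $i$ and all } i'\ne i.
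\end{equation}
Let $N(n,\lambda_1,\lambda_2)$ be the supremum of the sizes of such codes. A rate $R$ is achievable if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is an $(n,N,\lambda,\lambda)$ RI code with $N\ge2^{2^{nR}}$. The supremum of the achievable rates is denoted by $C_{ID}(W,\pmax,\pavg)$.
\end{definition}

Part (a) of the following theorem is \cite[Theorem 5]{LGZDB}. Part (b) shows that nothing is gained by tolerating fixed, nonvanishing errors.

\begin{theorem}\label{thm:RI}
Let $\lambda_B\ge0$ and $0<\pmax,\pavg<\infty$.
\begin{enumerate}
\item[(a)] $C_{ID}(W,\pmax,\pavg)=C(W,\pmax,\pavg)$.
\item[(b)] If $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$, then $\frac1n\log\log N(n,\lambda_1,\lambda_2)\to C(W,\pmax,\pavg)$.
\end{enumerate}
\end{theorem}

Shannon's coding theorem for memoryless channels with an input cost \cite[Sec.~7.3]{Gal} states that
\begin{equation}\label{eq:Shannon}
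C=\sup\{I(X;Y):\ 0\le X\le\pmax,\ \E[X]\le\pavg\}.
\end{equation}
We use \eqref{eq:Shannon} only in the proof of part (b).

The proof of part (a) also covers channels with a random state; compare \cite[Corollary 8]{LGZDB}.

\begin{corollary}\label{cor:state}
Let $W_S$ have i.i.d.\ states from a finite set, independent of the input and unknown to both parties. Suppose that in state $s$ the output is Poisson with mean $\alpha_sx+d_s$, where $\alpha_s>0$ and $d_s\ge0$. Then $C_{ID}(W_S,\pmax,\pavg)=C(W_S,\pmax,\pavg)$.
\end{corollary}

\subsection{The DTPWC}

In the DTPWC $(W,V)$, the legitimate receiver Bob observes the output $Y$ of $W$. The eavesdropper Eve observes the output $Z$ of a second DTPC $V$, with the same input and dark current $\lambda_E\ge0$. As in \cite{LGZDB}, the secrecy capacity is given by the formula from \cite{SR},
\[
C_S=\sup\{I(X;Y)-I(X;Z):\ 0\le X\le\pmax,\ \E[X]\le\pavg\}.
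\]

\begin{definition}
An RI code is $\delta$-secure if
\begin{equation}\label{eq:secure}
\TV(Q_iV^n,Q_{i'}V^n)\le\delta\qquad\text{for all } i,i'.
\end{equation}
The SRI capacity $C_{SID}(W,V,\pmax,\pavg)$ is defined like $C_{ID}$, with the $(n,N,\lambda,\lambda)$ codes required to be $\lambda$-secure.
\end{definition}

Condition \eqref{eq:secure} says that the two error probabilities of any test by Eve between two messages add up to at least $1-\delta$. This is the requirement of \cite[Definition 11]{LGZDB}, where one of the two events in the displayed condition must be read as a complement.

The first assertion of the next theorem is \cite[Theorem 14]{LGZDB}.

\begin{theorem}\label{thm:SRI}
Let $\lambda_B,\lambda_E\ge0$ and $0<\pmax,\pavg<\infty$. Then
\[
C_{SID}(W,V,\pmax,\pavg)=
\begin{cases}
C(W,\pmax,\pavg)&\text{if } C_S>0,\\
0&\text{if } C_S=0.
\end{cases}
\]
The first case occurs exactly when $\lambda_B<\lambda_E$. In that case strong secrecy holds as well: the $(n,N,\lambda,\lambda)$ codes can be chosen so that $I(K;Z^n)\le\lambda$ for every distribution of the message $K$.
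\end{theorem}

\section{Strong Secrecy for One Bit}\label{sec:secrecy}

Put $a=\min\{\pmax,\pavg\}$. Appending letters from $\{0,a\}$ to an admissible sequence preserves both power constraints.

Let $\xi$ be a uniform sign in $\{-1,1\}$, sent as $X=a(1+\xi)/2$. Let $p$ and $\rho$ be the resulting distributions of $Y$ and $Z$, and define
\[
\varphi(y)=\E[\xi\,|\,Y=y],\qquad \psi(z)=\E[\xi\,|\,Z=z],\qquad
\beta=\E[\varphi(Y)^2],\qquad \gamma=\E[\psi(Z)^2].
\]
Both $\varphi(Y)$ and $\psi(Z)$ have mean zero and take values in $[-1,1]$. The ratio $W(y|0)/W(y|a)=e^a\big(\lambda_B/(\lambda_B+a)\big)^y$ differs at $y=0$ and $y=1$. Hence $\varphi(0)\ne\varphi(1)$ and $\beta>0$.

If $\lambda_B<\lambda_E$, we may realize $Z$ as $Y$ plus an independent Poisson variable of mean $\lambda_E-\lambda_B$. Then $\E[\xi|Y,Z]=\varphi(Y)$ and $\psi(Z)=\E[\varphi(Y)|Z]$. Given $Z=1$, both $Y=0$ and $Y=1$ have positive probability, so $\varphi(Y)$ is not a function of $Z$. Therefore
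\begin{equation}\label{eq:advantage}
\beta-\gamma=\E\big[\mathrm{Var}(\varphi(Y)|Z)\big]>0,\qquad
C_S\ge I(\xi;Y)-I(\xi;Z)=I(\xi;Y|Z)>0.
\end{equation}

\begin{lemma}\label{lem:bit}
For every $\theta>0$ there are a length $m$ and distributions $G_{-1},G_1$ on $\{0,a\}^m$ such that, for each $b\in\{-1,1\}$, Bob recovers $b$ with error probability at most $\theta$ when the input is drawn from $G_b$. If $\lambda_B<\lambda_E$, we can also ensure that $D(G_bV^m\|\rho^m)\le\theta$ for both values of $b$.
\end{lemma}

\begin{IEEEproof}
Send $r$ independent blocks of $k$ signs, each block uniform among those with product $b$. Thus $m=rk$, and a block has distribution $2^{-k}(1+b\,\xi_1\cdots\xi_k)$. The two outputs of one block then have the distributions
\[
p^k(y)\big(1+b\,\Phi(y)\big)\quad\text{and}\quad \rho^k(z)\big(1+b\,\Psi(z)\big),
\qquad\text{where }\ \Phi(y)=\prod_{t=1}^k\varphi(y_t),\quad \Psi(z)=\prod_{t=1}^k\psi(z_t).
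\]
Under the first of these, $\Phi$ has mean $b\beta^k$ and second moment at most $2\beta^k$. Bob sums $\Phi$ over the $r$ blocks and takes the sign. By Chebyshev's inequality, he errs with probability at most $2/(r\beta^k)$. For Eve, additivity over the blocks and $\log(1+v)\le v\log e$ give
\[
D(G_bV^m\|\rho^m)\le r\log e\sum_z\rho^k(z)\big(1+b\Psi(z)\big)\,b\Psi(z)=r\gamma^k\log e.
\]
Take $r=\lceil k\beta^{-k}\rceil$ and let $k$ grow. Bob's error is at most $2/k$. If $\lambda_B<\lambda_E$, then $\gamma<\beta\le 1$ by \eqref{eq:advantage}, so $r\gamma^k\to0$ as well.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:RI}}\label{sec:RI}

\subsection{Direct Part}\label{sec:direct}

Fix $\lambda\in(0,\frac12)$, and put $\eta=\lambda/3$ and $\ell=\lceil2/\eta\rceil$. Apply Lemma~\ref{lem:bit} with $\theta=\eta^2/\ell$, and take an $(n,M,\eta)$ transmission code with codewords $c_1,\dots,c_M$.

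A coloring is a map $T:\{1,\dots,M\}\to\{-1,1\}^\ell$. Of the $2^{\ell M}$ colorings, at most $2^M2^{\ell(1-\eta)M}\le2^{(\ell-1)M}$ agree with a given one in $\eta M$ or more positions. We can therefore choose, one after another, $N=2^M$ colorings $T_1,\dots,T_N$ such that any two agree in fewer than $\eta M$ positions.

To encode $i$, the sender draws $j$ uniformly from $\{1,\dots,M\}$ and sends $c_j$. She then sends the $\ell$ bits of $T_i(j)$ by Lemma~\ref{lem:bit}, with independent randomness for each bit. Bob decodes an index $\hat\jmath$ and a color, and accepts message $i'$ if this color equals $T_{i'}(\hat\jmath)$.

Index and color are both decoded correctly except with probability at most $\eta+\ell\theta\le2\eta$. When they are, $i$ is accepted, and $i'\ne i$ is accepted only if $T_i(j)=T_{i'}(j)$. The last event has probability less than $\eta$. We have obtained an $(n+\ell m,2^M,\lambda,\lambda)$ RI code. Since $\ell m$ does not depend on $n$, it follows that $C_{ID}\ge C$.

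\subsection{Converse}

The only property of the Poisson law that we need is immediate from its formula: if $0\le u_t\le x_t$ for all $t$, then
\begin{equation}\label{eq:dom}
W_u(y)\le e^{\sum_t(x_t-u_t)}\,W_x(y)\qquad\text{for all } y.
\end{equation}

\begin{proposition}\label{prop:compare}
Let $\epsilon>0$ and $\lambda=\lambda_1+\lambda_2+5\epsilon<1$. Every $(n,N,\lambda_1,\lambda_2)$ RI code satisfies
\[
\log N\le \frac{n}{\epsilon^2}\,\log\Big(3+\frac{3n\pmax}{\epsilon}\Big)\,M(n,\lambda).
\]
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Rounding.} Round each letter of $x\in\cA_n$ down to a multiple of $\epsilon/n$. The resulting sequences $u$ form a set $\cU\subset\cA_n$ with $|\cU|\le(1+n\pmax/\epsilon)^n$. By \eqref{eq:dom}, $W_x\ge(1-\epsilon)W_u$. Applying this to a set $\cD\subset\cY^n$ and to its complement gives
\begin{equation}\label{eq:round}
|W_x(\cD)-W_u(\cD)|\le\epsilon.
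\end{equation}

\emph{Step 2: An extremal codebook.} For $\cC\subset\cU$ let $q_\cC(y)=\max_{c\in\cC}W_c(y)$, with $q_\emptyset=0$. Choose $\cC$ to maximize
\[
\sum_y q_\cC(y)-(1-\lambda)|\cC|,
\]
and write $q=q_\cC$. For $c\in\cC$, the sets $\cB_c=\{y:W_c(y)>q_{\cC\setminus\{c\}}(y)\}$ are disjoint. Deleting $c$ does not increase the objective, so
\[
1-\lambda\le\sum_y\big(W_c(y)-q_{\cC\setminus\{c\}}(y)\big)^+\le W_c(\cB_c).
\]
Thus $\cC$ is a transmission code with error at most $\lambda$, and $\sum_yq(y)\le|\cC|\le M(n,\lambda)$. Adding a word does not increase the objective either, so
\begin{equation}\label{eq:add}
\sum_y\big(W_u(y)-q(y)\big)^+\le1-\lambda\qquad\text{for all } u\in\cU.
\end{equation}

On the support of $q$, define the inner product $\langle f,g\rangle=\sum_yq(y)f(y)g(y)$ and the functions $g_u=\min\{W_u/q,1\}$. Then $\|g_u\|^2\le\sum_yq(y)g_u(y)\le1$. Since $\langle\one_\cD,g_u\rangle=\sum_{y\in\cD}\min\{W_u(y),q(y)\}$, inequality \eqref{eq:add} gives
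\begin{equation}\label{eq:trunc}
0\le W_u(\cD)-\langle\one_\cD,g_u\rangle\le1-\lambda\qquad\text{for all } u\in\cU,\ \cD\subset\cY^n.
\end{equation}

\emph{Step 3: A short description of each decoding set.} Fix a message $i$, put $f=\one_{\cD_i}$, and start with $h=0$. As long as some $u\in\cU$ and $\sigma\in\{-1,1\}$ satisfy $\sigma\langle f-h,g_u\rangle>\epsilon$, replace $h$ by $h+\sigma\epsilon g_u$. At each such step,
\[
\|f-h-\sigma\epsilon g_u\|^2\le\|f-h\|^2-2\epsilon^2+\epsilon^2=\|f-h\|^2-\epsilon^2 .
\]
Since $\|f\|^2\le|\cC|$, the procedure stops after at most $|\cC|/\epsilon^2$ steps. Its result $h_i$ satisfies
\begin{equation}\label{eq:approx}
|\langle\one_{\cD_i}-h_i,g_u\rangle|\le\epsilon\qquad\text{for all } u\in\cU.
\end{equation}

\emph{Step 4: Counting.} Suppose that $h_i=h_{i'}$ for some $i\ne i'$. By \eqref{eq:approx} and \eqref{eq:trunc}, we have $W_u(\cD_i)-W_u(\cD_{i'})\le1-\lambda+2\epsilon$ for all $u\in\cU$. By \eqref{eq:round},
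\[
W_x(\cD_i)-W_x(\cD_{i'})\le1-\lambda+4\epsilon=1-\lambda_1-\lambda_2-\epsilon\qquad\text{for all } x\in\cA_n.
\]
Averaging over $Q_i$ contradicts \eqref{eq:ID}. So $h_1,\dots,h_N$ are distinct. Each is a sum of $\lfloor|\cC|/\epsilon^2\rfloor$ terms of the form $0$ or $\pm\epsilon g_u$, whence
\[
N\le(2|\cU|+1)^{|\cC|/\epsilon^2}.
\]
The claim follows from $|\cC|\le M(n,\lambda)$ and $2|\cU|+1\le(3+3n\pmax/\epsilon)^n$.
\end{IEEEproof}

Let $R>0$ be an achievable RI rate and let $\lambda\in(0,1)$. Proposition~\ref{prop:compare} with $\lambda_1=\lambda_2=\epsilon=\lambda/7$ gives $M(n,\lambda)\ge2^{nR}/O(n\log n)$. Hence $C\ge R$, and Theorem~\ref{thm:RI}(a) is proved.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:state}]
Averaging over the state gives a memoryless channel. The argument above used only two facts about $W$, namely $\beta>0$ and \eqref{eq:dom}. The first holds for the averaged channel because the inputs $0$ and $a$ give outputs with different means. The second holds with the exponent multiplied by $\alpha=\max_s\alpha_s$, so it suffices to round to multiples of $\epsilon/(\alpha n)$ in Step~1.
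\end{IEEEproof}

\subsection{Strong Converse}

This subsection proves part (b) and is not used elsewhere. The lower bound is the direct part. For the upper bound, by Proposition~\ref{prop:compare} it suffices to show that $\limsup_n\frac1n\log M(n,\lambda)\le C$ for every $\lambda\in(0,1)$. We use Wolfowitz's Chebyshev argument \cite{Wol}.

Fix $\nu>0$ and an $(n,M,\lambda)$ transmission code. For a sequence $x$, let $\pi_x=\frac1n\sum_tW(\cdot|x_t)$. When a codeword $x$ with decoding set $\cB_x$ is sent, the variables
\[
L_t=\log\frac{W(Y_t|x_t)}{\pi_x(Y_t)},\qquad t=1,\dots,n,
\]
are independent. Their means add up to $nI(X;Y)$, where $X$ has the empirical distribution of $x$, and this is at most $nC$ by \eqref{eq:Shannon}. Moreover, $L_t\le\log n$ and $\Pr\{L_t\le-v\}\le\sum_y2^{-v}\pi_x(y)=2^{-v}$. Hence
\[
\E[L_t^2]\le\log^2n+\int_0^\infty 2v\,2^{-v}\,dv\le\log^2n+5.
\]
By Chebyshev's inequality, $\Pr\{\sum_tL_t>n(C+\nu)\}\le(\log^2n+5)/(n\nu^2)$, which is at most $(1-\lambda)/2$ for large $n$. Let $x'$ arise from $x$ by rounding each letter up to a multiple of $\nu$. Then $\pi_x\le e^\nu\pi_{x'}$ by \eqref{eq:dom}, and therefore
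\[
\frac{1-\lambda}2\le2^{n(C+\nu)}\,\pi_x^n(\cB_x)\le2^{n(C+\nu)}e^{n\nu}\,\pi_{x'}^n(\cB_x).
\]
The distribution $\pi_{x'}$ depends only on the letter counts of $x'$, so there are at most $(n+1)^{2+\pmax/\nu}$ possibilities for it. Summing over the codewords, whose decoding sets are disjoint, we obtain
\[
M\,\frac{1-\lambda}2\le2^{n(C+\nu)}e^{n\nu}(n+1)^{2+\pmax/\nu}.
\]
Since $\nu>0$ was arbitrary, Theorem~\ref{thm:RI}(b) follows.

\section{Proof of Theorem \ref{thm:SRI}}\label{sec:SRI}

\emph{The case $\lambda_B\ge\lambda_E$.} Eve can simulate Bob's channel by adding independent Poisson noise of mean $\lambda_B-\lambda_E$ to each of her observations. By data processing, $C_S=0$. For the same reason, any two distinct messages of a $\delta$-secure RI code satisfy
\[
1-\lambda_1-\lambda_2\le\TV(Q_iW^n,Q_{i'}W^n)\le\TV(Q_iV^n,Q_{i'}V^n)\le\delta .
\]
If $\lambda_1+\lambda_2+\delta<1$, the code therefore has only one message. Hence $C_{SID}=0$.

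\emph{The case $\lambda_B<\lambda_E$.} Here $C_S>0$ by \eqref{eq:advantage}, and $C_{SID}\le C_{ID}=C$ by Theorem~\ref{thm:RI}(a). It remains to check that the code of Section~\ref{sec:direct}, of length $n'=n+\ell m$, is secure when its bits satisfy both conclusions of Lemma~\ref{lem:bit}.

Given the message $i$ and the index $j$, with $T_i(j)=(b_1,\dots,b_\ell)$, Eve's observation has distribution
\[
V_{c_j}\otimes G_{b_1}V^m\otimes\dots\otimes G_{b_\ell}V^m.
\]
Its divergence from $V_{c_j}\otimes\rho^{\ell m}$ is at most $\ell\theta=\eta^2$. Averaging over $j$ and using the joint convexity of the divergence gives
\[
D(Q_iV^{n'}\|\omega)\le\eta^2\quad\text{for all } i,\qquad\text{where }\ \omega=\frac1M\sum_{j=1}^MV_{c_j}\otimes\rho^{\ell m}.
\]
The distribution $\omega$ does not depend on $i$. Pinsker's inequality and the triangle inequality yield $\TV(Q_iV^{n'},Q_{i'}V^{n'})\le\sqrt2\,\eta\le\lambda$. Moreover, for any random message $K$,
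\[
I(K;Z^{n'})\le\sum_i\Pr\{K=i\}\,D(Q_iV^{n'}\|\omega)\le\eta^2\le\lambda .
\]
Thus $C_{SID}\ge C$, with strong secrecy, and Theorem~\ref{thm:SRI} is proved.

\section{Conclusions}\label{sec:conclusion}

For the DTPC under peak and average power constraints, the RI capacity formula follows from two comparisons between codes. A transmission code with $M$ words and a suffix of constant length identify $2^M$ messages. Conversely, an RI code has at most $2^{O(Mn\log n)}$ messages, where $M$ is the largest size of a transmission code whose error is a fixed amount above $\lambda_1+\lambda_2$. The same suffix provides secrecy whenever Eve has the larger dark current.

Steps 2--4 of the converse use neither the Poisson law nor memorylessness. They apply to any channel with countable output alphabet whose admissible inputs can be approximated, in the sense of \eqref{eq:round}, by a finite admissible set $\cU$ with $\log|\cU|=2^{o(n)}$. This may be useful for MC models with intersymbol interference, whose transmission capacity is hard to evaluate.

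\end{document}
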